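\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sign}{\operatorname{sign}}

\title{One Step, Two Endpoints:\\
A Short Proof of the Exact signSGD Noise Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under gradient-proportional noise on a quadratic, constant-rate SGD converges geometrically while signSGD stalls at a loss of order $\eta^2$. Singh, Mishra, and Raut established this dissociation and found the exact floor by solving a birth--death chain and summing its second moment. We give a shorter proof that works with the midpoint of a step. The stationary iterate is a discrete Laplace midpoint plus an independent half-step of random sign. Reversing that sign performs one step of signSGD, which proves invariance, and the floor is a squared mean plus two variances. No series is evaluated and no normalizing constant is needed. The same decomposition doubles the finite-time lower bound to its sharp value and extends the exact law to asymmetric noise.
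\end{abstract}

\section{Introduction}

Many training runs end with a cooldown, in which the learning rate is lowered toward zero. \citet{singh2026} showed that the need for this phase can depend on the optimizer alone. On a quadratic with multiplicative gradient noise, the best schedule for SGD is constant, whereas signSGD at a constant rate $\eta$ has a stationary loss $\tfrac12\lambda c\,\eta^2$ with $c$ known in closed form.

The SGD half of this dissociation is classical. Their main result is the signSGD half (their Proposition~2), and most of its proof is a computation. The walk is folded onto two ladders joined at the bottom, reversibility on trees gives balance equations, and the solution is normalized. The constant then comes from evaluating and recombining the three series $\sum\beta^j$, $\sum j\beta^j$, and $\sum j^2\beta^j$.

That computation can be avoided. A sign step has fixed length, so it is determined by its midpoint and its direction, and in equilibrium the two are independent. This observation yields the following.

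\begin{itemize}
\item \textbf{The exact floor from a sign flip.} We write the stationary iterate as a constant plus two independent symmetric terms. Invariance follows by comparing two weights, and the floor constant from one linear equation (Prop.~\ref{prop:sign}(ii)).
\item \textbf{A sharp granularity bound.} The parallelogram law bounds the sum of two consecutive losses below by $\tfrac14\lambda\eta^2$. This is twice the original bound and cannot be improved (Prop.~\ref{prop:sign}(i)).
\item \textbf{Robustness.} The argument carries over to $d>1$, to a quartic objective, and to asymmetric noise (Sec.~\ref{sec:robust}).
\end{itemize}

We also recall the SGD calculation (Sec.~\ref{sec:sgd}), so that both halves of the dissociation are proved here.

\section{Setup and Noise Model}\label{sec:setup}

We use the model of \citet{singh2026}. On one coordinate the loss is $f(x)=\tfrac12\lambda x^2$ with $\lambda>0$, and the observed gradient is
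\begin{equation}\label{eq:noise}
\hat g_t=f'(x_t)+\sigma_1|f'(x_t)|Z_t=f'(x_t)\,W_t,
\qquad W_t:=1+\sigma_1\sign(x_t)Z_t,
\end{equation}
where the $Z_t$ are independent copies of a variable $Z$. In $d$ dimensions, $f(x)=\tfrac12\sum_i\lambda_ix_i^2$ and \eqref{eq:noise} holds in each coordinate. The initial point and the schedule are deterministic; a random initial point is handled by conditioning. For SGD we assume $\E[Z]=0$ and $\E[Z^2]=1$. For signSGD we assume no moments and, as in the original, exclude ties: $\Prob(\sigma_1|Z|=1)=0$.

We use one textbook fact, and only for uniqueness: \emph{a countable Markov chain in which some state is accessible from every state has at most one invariant probability law.}\footnote{If $\nu$ is the difference of two invariant laws of the kernel $P$, then $\nu^\pm\le\nu^\pm P$ with equal total masses, so $\nu^+$ and $\nu^-$ are invariant. If $\nu\ne0$, both charge the accessible state, although their supports are disjoint.}

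\section{SGD Needs No Cooldown}\label{sec:sgd}

\begin{proposition}[SGD baseline]\label{prop:sgd}
Let $x_{t+1}=x_t-\eta_t\hat g_t$ on one coordinate, and put $\eta^\star=1/(\lambda(1+\sigma_1^2))$. Then
\[
\E[f(x_T)]=f(x_0)\prod_{t<T}r(\eta_t),\qquad
r(\eta)=(1-\eta\lambda)^2+\eta^2\lambda^2\sigma_1^2
=\frac{\sigma_1^2+(1-\eta/\eta^\star)^2}{1+\sigma_1^2}.
\]
Among schedules with values in $[0,\eta_{\max}]$, the constant rate $\min(\eta^\star,\eta_{\max})$ is optimal. At $\eta^\star$ the expected loss is $f(x_0)(\sigma_1^2/(1+\sigma_1^2))^T$. In $d$ dimensions it decays geometrically at any constant rate for which every coordinate has $r_i(\eta)<1$.
\end{proposition}

\begin{proof}
The update is $x_{t+1}=x_t(1-\eta_t\lambda W_t)$, so $\E[x_{t+1}^2\mid x_t]=r(\eta_t)x_t^2$. The factors $r(\eta_t)$ are nonnegative, and each is smallest when $\eta_t$ is closest to $\eta^\star$. For $d>1$, add the coordinates.
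\end{proof}

This is Proposition~1 of \citet{singh2026}, an instance of linear convergence under strong growth \citep{schmidt2013,vaswani2019}, and the argument is theirs.

\begin{remark}[The additive boundary]
If $\hat g_t$ also contains independent centered noise of variance $\sigma_0^2>0$, the recursion for $\E[x_t^2]$ gains the term $\eta^2\sigma_0^2$. For constant $0<\eta<2\eta^\star$ it converges to $\eta\sigma_0^2/(\lambda(2-\eta/\eta^\star))$, which is positive and increasing in $\eta$. This is their additive floor.
\end{remark}

\section{The Midpoint of a Step Determines the signSGD Floor}\label{sec:sign}

\begin{proposition}[signSGD floor]\label{prop:sign}
Let $Z$ be symmetric, $p=\Prob(1+\sigma_1Z>0)$, and $q=1-p$. On one coordinate, run $x_{t+1}=x_t-\eta\sign(\hat g_t)$ with $\eta>0$ from a point $x_0\in\eta(\varphi+\mathbb Z)$, where $0<\varphi<1$.

(i) \emph{(Granularity.)} Almost surely each step has length $\eta$, so $\max(|x_t|,|x_{t+1}|)\ge\eta/2$. Moreover
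\[
\E[f(x_T)]+\E[f(x_{T+1})]\ge\tfrac14\lambda\eta^2\quad\text{for all }T,
\]
and therefore $\limsup_T\E[f(x_T)]\ge\tfrac18\lambda\eta^2$.

(ii) \emph{(Exact floor.)} Independently of the past, each step points toward the origin with probability $p$. Thus $|x_t|$ is a reflected random walk on $\{(j+\varphi)\eta\}_{j\ge0}\cup\{(j+1-\varphi)\eta\}_{j\ge0}$. For $p\in(\tfrac12,1]$, let $S$ be a fair sign and $N$ an independent integer with
\[
w_n:=\Prob(N=n)\propto(q/p)^{|n|},\qquad n\in\mathbb Z\quad(0^0=1).
\]
The unique invariant laws of $x_t$ and $|x_t|$ on their lattices are those of $X$ and $|X|$, where
\begin{equation}\label{eq:law}
X=\eta\big(\varphi-\tfrac12+N+\tfrac12S\big).
\end{equation}
The stationary loss is $\tfrac12\lambda\E[X^2]=\tfrac12\lambda\,c(\varphi,p)\,\eta^2$, with
\begin{equation}\label{eq:c}
c(\varphi,p)=\big(\varphi-\tfrac12\big)^2+\frac{2pq}{(p-q)^2}+\frac14 .
\end{equation}

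(iii) \emph{(Cooldown.)} Replace $\eta$ by a schedule $\eta_t\ge0$, and let $x_0$ be any point outside the countable set of sums $\sum_{s<t}\pm\eta_s$, $t\ge0$. Then $\E[f(x_t)]\to0$ only if $\eta_t\to0$.
\end{proposition}

\begin{proof}
When $x_t\neq0$, \eqref{eq:noise} shows that the step is $-\eta\sign(x_t)\sign(W_t)$, and by symmetry $W_t$ has the law of $1+\sigma_1Z$ given the past. So the step has length $\eta$ and points inward with probability $p$. By induction the iterate stays on $\eta(\varphi+\mathbb Z)$, which misses $0$.

\emph{Granularity and cooldown.} The parallelogram law gives
\begin{equation}\label{eq:par}
f(x)+f(y)=2f\Big(\frac{x+y}{2}\Big)+\tfrac12f(y-x)\;\ge\;\tfrac12f(y-x).
\end{equation}
For consecutive iterates the right side is $\tfrac14\lambda\eta^2$, which proves (i). In (iii) the iterate again never reaches $0$, so the right side is $\tfrac14\lambda\eta_t^2$, and this must vanish in the limit if the expected loss does.

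\emph{Invariance.} Rescale to $\eta=1$, and let $X'=X-S$. This is \eqref{eq:law} with $-S$ in place of $S$, so $X'$ has the same law as $X$. The two points are the ends of the interval $[\varphi-1,\varphi]+N$, which contains the origin exactly when $N=0$. Given $X=x$, this interval is one of the two that end at $x$, and $|N|$ is smaller by one for the inward interval than for the outward one. Their conditional odds are therefore $1:q/p$, that is, $p:q$. Hence $X'$ is one signSGD step from $X$, and the laws of $X$ and $|X|$ are invariant. They are unique because inward steps lead from every state to $\varphi$.

\emph{The constant.} Since $N$ and $S$ are independent and centered, $\E[X^2]=(\varphi-\tfrac12)^2+v+\tfrac14$, where $v=\E[N^2]$ is finite because $q<p$. For $n\ne0$ the geometric weights satisfy
\[
pq\,(w_{n-1}+w_{n+1})=(p^2+q^2)\,w_n .
\]
After multiplication by $n^2$ this holds at $n=0$ as well. Summing over $n$ and using $(N+1)^2+(N-1)^2=2N^2+2$ gives $pq\,(2v+2)=(p^2+q^2)\,v$. Thus $v=2pq/(p-q)^2$.
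\end{proof}

\begin{remark}[Agreement with the original statement]\label{rem:agree}
Equation \eqref{eq:c} is the constant of \citet{singh2026}, because
\[
\big(\varphi-\tfrac12\big)^2+\frac14=\frac{\varphi^2+(1-\varphi)^2}{2},
\qquad
\frac{2pq}{(p-q)^2}=\frac{q}{2p-1}+\frac{q}{(2p-1)^2}.
\]
Their ladder weights can also be read from \eqref{eq:law}. Normalizing gives $w_0=p-q$, so a lattice point $x$ with $\lfloor|x|/\eta\rfloor=j$ has mass $\tfrac12(w_j+w_{j+1})=\tfrac12(1-q/p)(q/p)^j$.
\end{remark}

\begin{remark}[A shorter formula]
Since $4pq=1-(p-q)^2$,
\[
c(\varphi,p)=\frac{1}{2(2p-1)^2}-\varphi(1-\varphi).
\]
Its average over a uniform offset is $\frac1{2(2p-1)^2}-\frac16$.
\end{remark}

\begin{remark}[Sharpness]
Take $p=1$ and $x_0=\eta/2$. The iterate alternates between $\pm\eta/2$, so equality holds throughout (i). If the rate is halved after the first step, then $x_2=0$ and the iterate stays there although $\eta_t\not\to0$. Some restriction on $x_0$ is therefore necessary in (iii). Ours is the variable-rate form of $x_0\notin\eta\mathbb Z$, and it holds almost surely under any continuous initialization.
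\end{remark}

\paragraph{Mechanism.}
Each term of \eqref{eq:c} has its own cause. The first is the squared bias of the midpoint, due to the lattice being off center. The second is the variance of the midpoint, due to wrong signs. The third is the squared half-step, which remains on a centered lattice with no noise, and which is exactly the quantity retained in \eqref{eq:par}.

\section{Higher Dimension, Quartic Losses, and Asymmetric Noise}\label{sec:robust}

\begin{corollary}[Other granularity floors]\label{cor:other}
At a constant rate $\eta$ and for every $T$, the sum $\E[f(x_T)]+\E[f(x_{T+1})]$ is at least:

(i) $\tfrac14\eta^2\sum_i\lambda_i$ for coordinatewise signSGD on the separable quadratic, if no $x_{0,i}$ lies in $\eta\mathbb Z$;

(ii) $\tfrac14\eta^2\min_i\lambda_i$ for normalized SGD, $x_{t+1}=x_t-\eta\hat g_t/\|\hat g_t\|$, on the same loss, if $\hat g_T\ne0$ almost surely;

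(iii) $\tfrac14\lambda\eta^2$ for signSGD on $f(x)=\tfrac12\lambda x^2+\tfrac14\gamma x^4$ with $\gamma\ge0$, if $x_0\notin\eta\mathbb Z$.
\end{corollary}

\begin{proof}
Inequality \eqref{eq:par} holds for every nonnegative quadratic form. In (i) each coordinate of the step is $\pm\eta$, and in (ii) the step has norm $\eta$. In (iii), $f'(x)$ has the sign of $x$, so the iterates are those of the quadratic problem, and the loss is no smaller.
\end{proof}

These bounds are twice those in Corollary~1, Proposition~6(i), and Proposition~5 of \citet{singh2026}.

\begin{corollary}[Asymmetric noise]\label{cor:asym}
Drop the symmetry assumption in Proposition~\ref{prop:sign}. Suppose that both $p_\pm:=\Prob(1\pm\sigma_1Z>0)$ exceed $\tfrac12$, and put $\beta_\pm=(1-p_\pm)/p_\pm$ and $a_\pm=(1-p_\pm)/(2p_\pm-1)$. The invariant law of $x_t$ is still \eqref{eq:law}, now with $w_{\pm n}=w_0\beta_\pm^{\,n}$ for $n\ge0$, and
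\[
\E[X^2]/\eta^2=\big(\varphi-\tfrac12+a_+-a_-\big)^2+a_+(1+a_+)+a_-(1+a_-)+\tfrac14 .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:noise} the inward probability is $p_+$ to the right of the origin and $p_-$ to the left. The invariance argument now gives the odds $1:\beta_+$ and $1:\beta_-$ on the two sides, as required. Let $G_\pm$ be independent geometric variables with $\Prob(G_\pm=j)\propto\beta_\pm^{\,j}$ for $j\ge0$; their means are $a_\pm$ and their variances $a_\pm(1+a_\pm)$. For $n\ge0$ we have $\Prob(G_+-G_-=\pm n)=\beta_\pm^{\,n}\,\Prob(G_+=G_-)$, so $N$ has the law of $G_+-G_-$. Adding the squared mean and the variances in \eqref{eq:law} gives the formula.
\end{proof}

\section{Scope}\label{sec:scope}

\paragraph{What is simplified.}
The dissociation, the invariant law under symmetric noise, and its second moment are results of \citet{singh2026}. Their proof is elementary too, and the symmetry between $X$ and $X'$ expresses the same reversibility that they use. The gain comes from building that symmetry into the description of the law. No folding into ladders is needed, the step across the origin needs no equation of its own, and the series calculation becomes a linear equation for $v$.

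\paragraph{What is not revisited.}
We add nothing to their local SGD estimate under $(L_0,L_1)$-smoothness, their radial drift expansion for normalized SGD, or their study of momentum and real data. The dissociation on the quadratic depends on none of these.

\section{Related Work}

The closest work is \citet{singh2026}. Earlier, \citet{bernstein2018} analyzed signSGD and \citet{karimireddy2019} gave examples in which it fails to converge. The chain studied here is a nearest-neighbor case of the oscillating random walk of \citet{kemperman1974}. For general increments with inward drift, \citet{borovkov1981} obtained a probabilistic representation of the invariant law through characteristic functions, and \citet{vysotsky2024} treats a wider class through ladder heights. Those results are far more general than \eqref{eq:law}, and we use neither.

The ingredients of our proof are familiar. That a stationary walk on a weighted graph crosses an edge chosen in proportion to its weight, in a uniformly random direction, is standard \citep{lovasz1993,aldous2002}, and $(X,X')$ is an exchangeable pair in the sense of \citet{stein1986}. The law of $N$ is the discrete Laplace distribution, whose variance and representation by two geometric variables are known in both the symmetric and the skew case \citep{inusah2006,kozubowski2006}. In optimization, \citet{regis2026} use the midpoint and half-difference of consecutive iterates to model gradient descent at the edge of stability.

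\section{Conclusion}

Both parts of the signSGD floor follow from splitting a step at its midpoint. Along any trajectory, the half-step forces an average loss of at least $\tfrac18\lambda\eta^2$ over two consecutive iterates. In equilibrium its sign is independent of the midpoint, which gives the invariant law and the exact constant. The half-step of SGD shrinks with the iterate, while that of signSGD shrinks only with the learning rate.

\end{document}
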